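\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bff}{\mathbf f}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bq}{\mathbf q}
\newcommand{\bA}{\mathbf A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bps}{\boldsymbol\psi}
\newcommand{\bep}{\boldsymbol\varepsilon}
\newcommand{\bPh}{\boldsymbol\Phi}

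\begin{document}
\title{Proper orthogonal decomposition of linear and polynomial systems: error bounds without an additive spacing term for sufficiently dense snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kostova, Oxberry, Chand and Arrighi bounded the error of a proper orthogonal decomposition (POD) model of dimension $l$, built with or without time derivative snapshots, by a sum of two terms. One contains the first neglected singular value $\sigma_{l+1}$ and the other contains the spacing of the snapshots. We remove the second term for linear and polynomial systems with inputs of finite order, provided that the snapshot times satisfy a density condition. The condition depends on $l$, the time interval and a few parameters of the system, but not on the full dimension. The projection error is then at most a multiple of $\sigma_{l+1}$ at every time. So is the error of the reduced model, up to the usual stability factor and, for nonlinear systems, as long as the bound is small. For unforced symmetric linear systems with spectrum in $[-M,0]$ on the interval $[0,T]$, it suffices to take $O(l+l\log(1+MT/l))$ snapshot times, fixed in advance. For the projection error with solution snapshots, this order is optimal when $l\ge3$ and $MT\ge2l$. For polynomial systems our density constant is not explicit, and we show that it grows at least exponentially in $l$. For general smooth systems the second term cannot be removed.
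\end{abstract}

\section{Introduction}

Large systems of differential equations are expensive to solve, but their solutions often stay close to a subspace of small dimension. Proper orthogonal decomposition (POD) \cite{sirovich} looks for such a subspace by sampling a solution at $m$ times and keeping the first $l$ left singular vectors of the matrix of samples, or snapshots. Projecting the equations onto these vectors gives a reduced order model (ROM). In practice one chooses $l$ so that the first neglected singular value $\sigma_{l+1}$ is small. Since this number is computed from the snapshots alone, two questions arise: (a) does it control the error between the snapshot times; (b) how many snapshots are needed for this, and where should they be taken?

Error analysis of POD goes back to Kunisch and Volkwein \cite{kv1} and, for general ODE systems, to Rathinam and Petzold \cite{rp}. Kostova, Oxberry, Chand and Arrighi \cite{koca} (see also \cite{ko}) compared Method~1, which samples the solution, with Method~2, which also samples its time derivative. On an interval of length $\Delta_i$ between two snapshot times their bounds have the form
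\begin{equation}\label{old}
\|\be^Y(t)\|\le\Bigl[2\sigma^Y_{l+1}+\Psi_i\frac{\Delta_i^2}{8}\Bigr]e^{\Lambda t},\qquad
\|\be^Z(t)\|\le\Bigl[C(1+\Delta_i)\sigma^Z_{l+1}+\Phi_i\frac{\Delta_i^4}{384}\Bigr]e^{\Lambda t}.
\end{equation}
Here $Y$ and $Z$ refer to the two methods, $\Lambda$ is a Lipschitz constant, and $\Psi_i,\Phi_i$ bound the second and fourth derivatives of the solution. Their experiments suggested that the spacing terms are too large, and they proposed the selection of snapshot times as a further goal.

The role of derivative information has been studied further in \cite{iw,koc,gn}, with bounds at the snapshot times. The closest result valid at all times is that of Garc\'ia-Archilla, John and Novo \cite{gjn}. For reaction--diffusion equations with derivative or difference quotient snapshots, they bound the error by a singular value tail plus a term of order $\Delta^q$, for any $q$ that the smoothness of the solution allows. For a one-parameter elliptic problem, Hannukainen and Toresen \cite{ht} obtain the first neglected singular value plus a polynomial approximation error, which decays exponentially for suitable points. In both works the additional term is present however small the neglected singular values are. On question (b), snapshot times were optimized numerically in \cite{kv2}, and logarithmically spaced parameter samples were proposed for elliptic problems in \cite{mpt}. Neumayer and Ullrich \cite{nu} show that every bounded set in a Hilbert space has $2l$ elements whose span is, up to a constant factor, as good as the best space of dimension $l$. Their choice depends on the whole set.

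In this paper we keep the two methods of \cite{koca} unchanged and remove the additional term for two classes of systems. To each class we attach a density $\Omega(t)$, and we measure the spacing by $\delta=\max_i\int_{t_i}^{t_{i+1}}\Omega\,dt$. If $\delta\le1/2$, then for both methods
\begin{equation}\label{new}
\|\be(t)\|\le4\sqrt\delta\;\sigma_{l+1}\,G(t),\qquad 0\le t\le T,
\end{equation}
with a stability factor $G(t)\le e^{\Lambda t}$. The spacing now multiplies the singular value. If the Lipschitz bound is only local, the right-hand side must be smaller than the radius in which it holds.

The first main result (Proposition~\ref{plin}) concerns linear systems, possibly stiff and nonnormal, whose forcing is an exponential polynomial. The density is explicit, so it gives snapshot times in advance. They do not depend on the initial value or on the full dimension, and no bounds on derivatives of the solution are assumed. For unforced symmetric systems with spectrum in $[-M,0]$, $O(l+l\log(1+MT/l))$ times suffice. If $l\ge3$ and $MT\ge2l$, this order is also necessary for the underlying bound on the projection error of Method~1 (Proposition~\ref{plow}).

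The second main result (Proposition~\ref{ppol}) gives \eqref{new} for polynomial systems whose inputs also solve polynomial equations. This class contains the FitzHugh--Nagumo test problem of \cite{koca}. Here the density is constant. It depends on $l$, $T$, the degree, the number of input variables and the size of the vector field, and its dependence on $l$ is not explicit.

Both results come from an inequality of Bernstein--Markov type for the component of a trajectory orthogonal to an \emph{arbitrary} subspace of dimension $l$. Such inequalities are known for exponential sums, with constants depending on the number of terms \cite{be}. Oscillation bounds for polynomial vector fields are also known, with constants depending on the dimension of the phase space \cite{ny}. Applied directly, they involve the full dimension $n$. The new point is that $n$ can be replaced by $l$. In the polynomial case we use the chain of ideals of Novikov and Yakovenko \cite{ny}, including their treatment of coefficients as variables. The passage from growth in complex discs to derivative bounds is classical; see \cite{ry}.

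Section~2 fixes the notation. Section~3 derives the bounds, each proposition being stated at the end of its proof. Section~4 gives three examples that show the limits of the results, and Section~5 discusses what remains open.

\section{Notation and background}

Vectors and matrices are written in boldface, and $\|\cdot\|$ is the Euclidean norm or the norm it induces. Let $\by$ be a solution of
\begin{equation}\label{sys}
\dot\bx=\bff(\bx,t),\qquad \bx(0)=\bx^0\in\R^n,\qquad t\in[0,T].
\end{equation}

\begin{assumption}\label{a1}
The function $\bff$ is continuously differentiable. The constants $R_0\in(0,\infty]$, $\Lambda\ge0$ and $\mu\le\Lambda$ are such that the Jacobian $\mathbf J=\partial\bff/\partial\bx$ satisfies $\|\mathbf J\|\le\Lambda$ and $\langle\mathbf J\bv,\bv\rangle\le\mu\|\bv\|^2$ for all $\bv\in\R^n$, at every $(\bx,t)$ with $\|\bx-\by(t)\|\le R_0$.
\end{assumption}

Such constants exist for every finite $R_0$. For linear systems we take $R_0=\infty$.

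\subsection{The two sets of snapshots}

Fix $1\le l<n$ and times $0=t_1<\dots<t_m=T$, and let $\Delta=\max_i(t_{i+1}-t_i)$. Methods 1 and 2 use the matrices
\[
\bY=[\by(t_1),\dots,\by(t_m)],\qquad \bZ=[\bY,\ \bff(\by(t_1),t_1),\dots,\bff(\by(t_m),t_m)].
\]
For $X=Y,Z$ let $\sigma^X_1\ge\sigma^X_2\ge\cdots$ be the singular values, continued by zeros. Let $\bP^X$ be the orthogonal projection onto the first $l$ left singular vectors, with ties broken in any way.

For any orthogonal projection $\bP$ of rank $l$ put $\bP^\perp=\mathbf I-\bP$. The corresponding ROM, written in $\R^n$, is
\begin{equation}\label{rom}
\dot\by_{\bP}=\bP\bff(\by_{\bP},t),\qquad \by_{\bP}(0)=\bP\bx^0 .
\end{equation}
Its error is $\be=\by-\by_{\bP}$, and we write $\be^X$ when $\bP=\bP^X$.

\subsection{Projection estimates}

The projection error and the Kolmogorov width of the trajectory are
\[
N(\bP)=\max_{0\le t\le T}\|\bP^\perp\by(t)\|,\qquad d_l=\min_{\operatorname{rank}\bP=l}N(\bP).
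\]
Since $\bY$ is a block of $\bZ$, we have $\|(\bP^X)^\perp\bY\|\le\sigma^X_{l+1}$ for both methods. Equivalently,
\begin{equation}\label{svd}
\sum_{i=1}^m\langle\bw,(\bP^X)^\perp\by(t_i)\rangle^2\le(\sigma^X_{l+1})^2\qquad\text{for all unit vectors }\bw .
\end{equation}
Conversely, the Eckart--Young theorem gives $\sigma^Y_{l+1}\le\|\bP^\perp\bY\|\le\sqrt m\,N(\bP)$ for every $\bP$ of rank $l$. As $\by_{\bP}$ lies in the range of $\bP$, every ROM of dimension $l$ that exists on $[0,T]$ satisfies
\begin{equation}\label{lower}
\sigma^Y_{l+1}/\sqrt m\le d_l\le N(\bP)\le\max_{0\le t\le T}\|\be(t)\| .
\end{equation}

\subsection{Classical inequalities}

We use three standard facts. The first two extend to vector-valued functions by taking inner products with unit vectors.

(i) \emph{Bernstein's and Markov's inequalities} \cite{bebook}. If a real polynomial $q$ of degree at most $J$ satisfies $|q|\le1$ on $[a,b]$, then
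\[
|q'(t)|\le\min\Bigl\{\frac{J}{\sqrt{(t-a)(b-t)}},\ \frac{2J^2}{b-a}\Bigr\},\qquad a\le t\le b .
\]

(ii) \emph{The two-constants theorem} \cite{ransford}, applied to a disc slit along a radius. There is an absolute constant $\beta\in(0,1)$ with the following property. If an entire function is bounded by $S$ on a closed disc and by $N\le S$ on one of its radii, then it is bounded by $N^\beta S^{1-\beta}$ on the concentric disc of half the radius.

(iii) \emph{Numerical range bounds.} Let $W(\bA)=\{\bv^*\bA\bv:\bv\in\C^n,\ \|\bv\|=1\}$. For $\lambda\notin W(\bA)$ and $z\in\C$,
\[
\|(\bA-\lambda\mathbf I)^{-1}\|\le\frac1{\dist(\lambda,W(\bA))},\qquad \|e^{z\bA}\|\le\exp\Bigl(\max_{\lambda'\in W(\bA)}\re(z\lambda')\Bigr).
\]

\section{Error bounds for the two methods}

\subsection{An upper bound in the general case}

We first pass from the projection error to the ROM error by the logarithmic norm argument of \cite{rp}. Put
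\[
G(t)=1+\Lambda\int_0^te^{\mu s}\,ds\le e^{\Lambda t},
\]
and suppose that $G(T)N(\bP)<R_0$. Write $\be=\bP^\perp\by+\bth$, where $\bth=\bP\by-\by_{\bP}$ and $\bth(0)=0$. As long as $\|\be\|\le R_0$, both $\bP\by$ and $\by_{\bP}$ lie in the ball of radius $R_0$ about $\by$. Therefore
\[
\langle\dot\bth,\bth\rangle=\langle\bff(\by,t)-\bff(\bP\by,t),\bth\rangle+\langle\bff(\bP\by,t)-\bff(\by_{\bP},t),\bth\rangle\le\Lambda N(\bP)\|\bth\|+\mu\|\bth\|^2 .
\]
Gronwall's inequality gives $\|\bth(t)\|\le(G(t)-1)N(\bP)$, so that
\begin{equation}\label{stab}
\|\be(t)\|\le G(t)N(\bP).
\end{equation}
In particular $\|\be\|$ stays bounded and never reaches $R_0$. Hence the ROM exists, and \eqref{stab} holds, on all of $[0,T]$.

It remains to bound $N(\bP^X)$. Call a positive continuous function $\Omega$ on $[0,T]$ a \emph{sampling density} for a $C^1$ curve $\tilde\by$ in $\R^n$ if $\int_0^T\Omega\,dt\ge1$ and
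\begin{equation}\label{dens}
\Bigl\|\bP^\perp\frac{d\tilde\by}{dt}(t)\Bigr\|\le\Omega(t)\max_{0\le s\le T}\|\bP^\perp\tilde\by(s)\|
\end{equation}
for all $t\in[0,T]$ and all orthogonal projections $\bP$ of rank $l$. Given such a pair, put
\begin{equation}\label{delta}
\delta=\max_{i}\int_{t_i}^{t_{i+1}}\Omega\,dt,\qquad \Theta=\int_0^T\Omega\,dt,\qquad \rho=\max_{0\le t\le T}\|\by(t)-\tilde\by(t)\| .
\end{equation}
In our main results $\tilde\by=\by$ and $\rho=0$.

Suppose that $\delta\le1/2$, and let $\bP=\bP^X$. Let $\tilde N$ be the maximum of $\|\bP^\perp\tilde\by\|$, attained at $t^*$. We claim that $\tilde N\le4\sqrt\delta\,\sigma^X_{l+1}+2\rho$, and we may assume $\tilde N>2\rho$. Put $\bw=\bP^\perp\tilde\by(t^*)/\tilde N$ and $\tau(t)=\int_0^t\Omega$. By \eqref{dens},
\[
\langle\bw,\bP^\perp\by(t)\rangle\ge\tilde N/2-\rho\qquad\text{whenever }|\tau(t)-\tau(t^*)|\le1/2 .
\]
Since $\Theta\ge1$, these values of $\tau$ include a subinterval of $[0,\Theta]$ of length $1/2$. Every subinterval $[a,a+\delta)$ of $[0,\Theta]$ contains some $\tau(t_i)$. The last inequality therefore holds at no fewer than $\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ snapshot times. Now \eqref{svd} gives $(\tilde N/2-\rho)^2\le4\delta(\sigma^X_{l+1})^2$, which is the claim. Since $N(\bP)\le\tilde N+\rho$, we have proved the following.

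\begin{proposition}\label{pgen}
Let Assumption \ref{a1} hold, let $\Omega$ be a sampling density for a curve $\tilde\by$, and suppose that $\delta\le1/2$. Then for $X=Y,Z$,
\[
N(\bP^X)\le B^X:=4\sqrt\delta\,\sigma^X_{l+1}+3\rho .
\]
If $G(T)B^X<R_0$, the ROM exists on $[0,T]$ and $\|\be^X(t)\|\le G(t)B^X$ there.
\end{proposition}

Every $C^1$ curve has some sampling density, because its coordinates span a finite-dimensional space of functions. The task is to find one that is known in advance and does not grow with $n$.

\subsection{Error bounds without an additive spacing term}

\subsubsection{Linear systems}

For $0\le\alpha<\pi/2$ let $\Sigma_\alpha=\{\lambda\in\C:|\arg(-\lambda)|\le\alpha\}\cup\{0\}$. We write $D=d/dt$.

\begin{assumption}\label{a2}
We have $\bff(\bx,t)=\bA\bx+\mathbf b(t)$, and $\chi(D)\mathbf b=0$ for a monic polynomial $\chi$ of degree $\nu\ge0$. For some $0\le\omega\le M$, the numerical range $W(\bA)$ and the roots of $\chi$ lie in
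\[
\{\lambda\in\C:\ |\lambda|\le M,\ \dist(\lambda,\Sigma_\alpha)\le\omega\}.
\]
\end{assumption}

Thus $\nu=0$ for an unforced system, and $\nu=1$ allows constant forcing. Every matrix is admissible with $\omega=M=\|\bA\|$. If $\bA$ is a symmetric negative semidefinite matrix plus a matrix of norm at most $\omega$, we may take $\alpha=0$, and the stiffness enters only through $M$. With the convention $k/0=\infty$, define
\begin{equation}\label{h}
k=l+\nu+1,\qquad h(t)=\min\Bigl\{T,\ \frac k\omega,\ t+\frac kM\Bigr\},\qquad g(t)=\min\{t,\ T-t,\ h(t)\}.
\end{equation}
The function $h$ is positive and has Lipschitz constant at most $1$. We show that, for a constant $C_\alpha$ depending only on $\alpha$,
\begin{equation}\label{Omega}
\Omega(t)=C_\alpha\min\Bigl\{\frac{k}{\sqrt{h(t)g(t)}},\ \frac{k^2}{h(t)}\Bigr\}
\end{equation}
is a sampling density for $\by$.

Fix an orthogonal projection $\bP$ of rank $l$, and put $\bet=\bP^\perp\by$ and $N=N(\bP)$. Both $\by$ and $\bet$ extend to entire functions with values in $\C^n$. Let $\vartheta=(\pi/2-\alpha)/2$ and $\gamma=\sin\vartheta$.

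\medskip
\noindent\emph{Step 1: the derivatives of $\bet$ of order less than $k$ control its growth.}
Let $t_0\in\R$, $r>0$ and $\zeta\in\C$ with $|\zeta|=1$. Suppose that either
\[
\text{(I)}\quad r\omega\le1\ \text{ and }\ |\arg\zeta|\le\vartheta,\qquad\text{or}\qquad\text{(II)}\quad rM\le1 .
\]
We claim that for all $\tau\ge0$,
\begin{equation}\label{jet}
\|\bet(t_0+\tau\zeta)\|\le(4/\gamma)^k\,e^{5\tau/r}E,\qquad\text{where }E=\max_{0\le j<k}r^j\|\bet^{(j)}(t_0)\| .
\end{equation}
Put $\Sigma=\Sigma_\alpha$ in case (I) and $\Sigma=\{0\}$ in case (II). In both cases $W(\bA)$ and the roots of $\chi$ lie within distance $1/r$ of $\Sigma$, and
\begin{equation}\label{cone}
\re(\zeta\lambda)\le-\gamma|\lambda|\qquad\text{for }\lambda\in\Sigma .
\end{equation}

The function $\bu=\chi(D)\by$ satisfies $\dot\bu=\bA\bu$. The $l+1$ vectors $\bP\bA^j\bu(t_0)$, $0\le j\le l$, are linearly dependent over $\C$. So there is a nonzero polynomial $Q$ of degree at most $l$ with
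\begin{equation}\label{ann}
\bP\,Q(\bA)\bu(t_0)=0 .
\end{equation}
Let $\lambda_1,\dots,\lambda_s$ be the roots of $Q\chi$, counted with multiplicity, so that $s<k$. Put
\[
c_i=|\lambda_i|+1/r,\qquad F_i=(D-\lambda_i)/c_i .
\]
Any product of distinct factors from the list $F_1,\dots,F_s$ has the form $\sum_ja_jD^j$ with $\sum_j|a_j|r^{-j}\le1$. Hence
\begin{equation}\label{prod}
\Bigl\|\Bigl(\prod_{i\in I}F_i\Bigr)\bet(t_0)\Bigr\|\le E\qquad\text{for every }I\subset\{1,\dots,s\}.
\end{equation}
Call $\lambda_i$ \emph{inner} if $\dist(\lambda_i,\Sigma)<\gamma|\lambda_i|/4+2/r$, and \emph{outer} otherwise. Number the roots so that the inner ones are $\lambda_1,\dots,\lambda_{s'}$. We remove the outer factors by inverting them, and the inner factors by integrating.

All roots of $\chi$ are inner, so $\bv=F_1\cdots F_{s'}\by$ satisfies $\dot\bv=\bA\bv$. Consequently
\[
F_1\cdots F_s\by(t_0)=\prod_{i>s'}\frac{\bA-\lambda_i\mathbf I}{c_i}\ \bv(t_0).
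\]
The left-hand side is a multiple of $Q(\bA)\bu(t_0)$. By \eqref{ann} it is unchanged by $\bP^\perp$, so by \eqref{prod} its norm is at most $E$. For an outer root, $\dist(\lambda_i,W(\bA))\ge\gamma|\lambda_i|/4+1/r\ge\gamma c_i/4$. Also $\re(\zeta\lambda)\le1/r$ on $W(\bA)$, by \eqref{cone}. The two bounds in (iii) now give
\begin{equation}\label{v}
\|\bv(t_0+\tau\zeta)\|\le e^{\tau/r}\|\bv(t_0)\|\le e^{\tau/r}(4/\gamma)^{s-s'}E .
\end{equation}

For an inner root let $d=\dist(\lambda_j,\Sigma)$. Applying \eqref{cone} at a nearest point of $\Sigma$, we find
\begin{equation}\label{inner}
\re(\zeta\lambda_j)\le-\gamma(|\lambda_j|-d)+d\le-\gamma|\lambda_j|+2d\le-\frac\gamma2|\lambda_j|+\frac4r\le\frac5r-\frac{\gamma c_j}4 .
\end{equation}
For $0\le j\le s'$ put $\bps_j(\tau)=e^{-5\tau/r}(F_1\cdots F_j\bet)(t_0+\tau\zeta)$. Then $\|\bps_j(0)\|\le E$ by \eqref{prod}, and
\[
\bps_{j-1}'=(\zeta\lambda_j-5/r)\bps_{j-1}+\zeta c_j\bps_j\qquad(1\le j\le s').
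\]
Variation of constants and \eqref{inner} yield
\[
\sup_{\tau\ge0}\|\bps_{j-1}(\tau)\|\le E+\frac4\gamma\sup_{\tau\ge0}\|\bps_j(\tau)\| .
\]
By \eqref{v}, $\sup\|\bps_{s'}\|\le(4/\gamma)^{s-s'}E$. Hence $\sup\|\bps_0\|\le E\sum_{j=0}^s(4/\gamma)^j\le(4/\gamma)^kE$, which is \eqref{jet}.

\medskip
\noindent\emph{Step 2: a bound in a complex neighborhood of $[0,T]$.}
Let
\[
S=\max\{\|\bet(z)\|:\ |z-t|\le\gamma h(t)/2\ \text{ for some }t\in[0,T]\},
\]
so that $N\le S<\infty$. Since $h\le T$, each of these discs has a radius contained in $[0,T]$. Fact (ii) and Cauchy's estimate on the disc of half the radius give
\begin{equation}\label{cauchy}
\|\bet^{(j)}(t_0)\|\le j!\Bigl(\frac4{\gamma h(t_0)}\Bigr)^jN^\beta S^{1-\beta},\qquad t_0\in[0,T].
\end{equation}
Now let $t\in[0,T]$ and $|z-t|\le\gamma h(t)/2$. We apply \eqref{jet} with $r=h(t)/(2k)$ and $z=t_0+\tau\zeta$, choosing $t_0$ as follows.

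If $t\ge h(t)/2$, take $t_0=t-h(t)/2$. Then $|\arg(z-t_0)|\le\arcsin\gamma=\vartheta$ and $r\omega\le1$, so (I) holds. If $t<h(t)/2$, take $t_0=t$. Then $h(t)\le t+k/M$ implies $h(t)\le2k/M$, so (II) holds.

In both cases $t_0\in[0,T]$, $\tau\le h(t)$ and $h(t_0)\ge h(t)/2$. Thus $\tau/r\le2k$ and $r\le h(t_0)/k$. As $j!\le k^j$ for $j<k$, \eqref{cauchy} gives $E\le(4/\gamma)^kN^\beta S^{1-\beta}$. Taking the maximum over $z$ in \eqref{jet}, we get $S\le(16e^{10}/\gamma^2)^kN^\beta S^{1-\beta}$. Therefore
\begin{equation}\label{doubling}
S\le e^{Kk}N,\qquad K=\beta^{-1}\log(16e^{10}/\gamma^2).
\end{equation}

\medskip
\noindent\emph{Step 3: the derivative.}
Fix $t\in[0,T]$, and let $\bq$ be the Taylor polynomial of $\bet$ at $t$ of degree $J=\lceil2Kk\rceil\le3Kk$. By Cauchy's estimate and \eqref{doubling},
\[
\|\bet(z)-\bq(z)\|\le2^{-J}S\le N\qquad\text{for }|z-t|\le\gamma h(t)/4 .
\]
Hence $\|\bq\|\le2N$ on $[a,b]=[0,T]\cap[t-\gamma h(t)/4,\,t+\gamma h(t)/4]$. One of the numbers $t-a$, $b-t$ equals $\gamma h(t)/4$, and the other is at least $\gamma g(t)/4$. Since $\dot\bet(t)=\dot\bq(t)$, fact (i) gives
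\[
\|\dot\bet(t)\|\le N\min\Bigl\{\frac{8J}{\gamma\sqrt{h(t)g(t)}},\ \frac{16J^2}{\gamma h(t)}\Bigr\}.
\]
This proves \eqref{dens} for the function \eqref{Omega}, with $C_\alpha=144K^2/\gamma$. That function is continuous and at least $C_\alpha k/h\ge1/T$, so it is a sampling density.

\medskip
\noindent\emph{Step 4: the integral of the density.}
Where $g\ge h/2$ we have $(hg)^{-1/2}\le\sqrt2/h$. Elsewhere $g(t)=|t-t_e|<h(t)/2$ for an endpoint $t_e\in\{0,T\}$. In that case $|t-t_e|<h(t_e)$ and $h(t)\ge\frac23h(t_e)$, so each endpoint contributes at most $\sqrt6$ to the integral of $(hg)^{-1/2}$. Using $1/h\le1/T+\omega/k+1/(t+k/M)$, we obtain
\begin{equation}\label{Theta}
\Theta\le7C_\alpha\Bigl[k+\omega T+k\log\Bigl(1+\frac{MT}k\Bigr)\Bigr].
\end{equation}

Proposition \ref{pgen} with $\tilde\by=\by$ now gives our first main result.

\begin{proposition}\label{plin}
Let Assumption \ref{a2} hold, and define $\Omega$ by \eqref{h}--\eqref{Omega}. If the snapshot times satisfy $\delta\le1/2$, then for $X=Y,Z$, every initial value and every $t\in[0,T]$,
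\begin{equation}\label{main}
N(\bP^X)\le4\sqrt\delta\,\sigma^X_{l+1},\qquad \|\be^X(t)\|\le4\sqrt\delta\,\sigma^X_{l+1}\,G(t).
\end{equation}
Here one may take $\Lambda=\|\bA\|$ and $\mu=\min\{\omega,\Lambda\}$. The condition $\delta\le1/2$ holds for the times defined by
\begin{equation}\label{times}
\int_0^{t_i}\Omega\,dt=\frac{i-1}{m-1}\,\Theta,\qquad i=1,\dots,m,
\end{equation}
whenever $m\ge2\Theta+1$, and $\Theta$ satisfies \eqref{Theta}.
\end{proposition}

\subsubsection{Polynomial systems}

\begin{assumption}\label{a3}
There is a function $\bw:[0,T]\to\R^\nu$, $\nu\ge0$, such that $\bu=(\by,\bw)$ solves an autonomous system
\[
\dot\bu=\bPh(\bu)=\sum_{j=0}^p\bPh_j(\bu,\dots,\bu),
\]
where each $\bPh_j$ is a symmetric $j$-linear map. The constants $R>0$ and $M\ge0$ satisfy $\|\bu(t)\|\le R$ on $[0,T]$ and $\|\bPh_j\|R^{j-1}\le M$ for $0\le j\le p$.
\end{assumption}

The variables $\bw$ generate the inputs. The nonlinear experiments of \cite{koca} have a cubic reaction term and inputs proportional to $\sin^2t$. They satisfy the assumption with $p=3$ and $\bw=(\cos2t,\sin2t)$.

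We show that a multiple of $M+1/T$ is a sampling density for $\by$. Given a projection of rank $l$, extend it by the identity on $\R^\nu$ to a projection $\bP$ of rank $L=l+\nu$. Then $\bet=\bP^\perp\bu$ is the projection residual of $\by$, followed by $\nu$ zeros. Divide $\bu$ by $R$ and multiply time by $M+1/T$. We may then assume that
\[
\|\bu\|\le1,\qquad\|\bPh_j\|\le1,\qquad T\ge1 ,
\]
and we must prove that $\max\|\dot\bet\|\le C\max\|\bet\|$. In this derivation $C$ denotes constants that depend only on $L$ and $p$.

\medskip
\noindent\emph{Step 1: a relation in $L$ variables.}
This step is the argument of \cite{ny}. Let $\mathbf a(\bxi)$ be a vector field and $q(\bxi)$ a scalar polynomial on $\R^L$, both of degree at most $p$, with indeterminate coefficients. The operator $\mathcal L=\mathbf a\cdot\nabla_{\bxi}$ acts on the ring of real polynomials in $\bxi$ and these coefficients. By Hilbert's basis theorem, the chain of ideals $(q)\subset(q,\mathcal Lq)\subset\cdots$ stabilizes. So there are an integer $s\ge1$ and elements $H_j$ of the ring, depending only on $L$ and $p$, with $\mathcal L^sq=\sum_{j<s}H_j\mathcal L^jq$. The $H_j$ are bounded on compact sets. Hence
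\begin{equation}\label{noether}
|\mathcal L^sq(\bxi)|\le C\sum_{j<s}|\mathcal L^jq(\bxi)|
\end{equation}
whenever $\|\bxi\|\le1$ and all coefficients of $\mathbf a$ and $q$ have modulus at most $p!$.

Write $\bP=\bU\bU^T$, where $\bU$ has $L$ orthonormal columns, and take
\[
\mathbf a(\bxi)=\bU^T\bPh(\bU\bxi),\qquad\bq_0(\bxi)=\bP^\perp\bPh(\bU\bxi),\qquad\bq_j=\mathcal L^j\bq_0 .
\]
Each coefficient of $\bPh(\bU\bxi)$ is a multinomial coefficient times a value of some $\bPh_j$ on columns of $\bU$, so its norm is at most $p!$. We may therefore apply \eqref{noether} to $q=\langle\bv,\bq_0\rangle$ for every unit vector $\bv$. This gives
\begin{equation}\label{vecnoether}
\|\bq_s(\bxi)\|\le C\sum_{j<s}\|\bq_j(\bxi)\|,\qquad\|\bxi\|\le1 .
\end{equation}
The vector coefficients of $\bq_0,\dots,\bq_s$ also have norms at most $C$.

\medskip
\noindent\emph{Step 2: a differential inequality for $\bet$.}
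Put $\bxi(t)=\bU^T\bu(t)$ and $\bep=\bPh(\bU\bxi+\bet)-\bPh(\bU\bxi)$. Then
\[
\dot\bxi=\mathbf a(\bxi)+\bU^T\bep,\qquad\dot\bet=\bq_0(\bxi)+\bP^\perp\bep .
\]
Let $\bq_i'$ denote the Jacobian of $\bq_i$. Since $D[\bq_i(\bxi)]=\bq_{i+1}(\bxi)+\bq_i'(\bxi)\bU^T\bep$, induction gives
\begin{equation}\label{chain}
\bet^{(j+1)}=\bq_j(\bxi)+\bP^\perp\bep^{(j)}+\sum_{i<j}D^{j-1-i}\bigl[\bq_i'(\bxi)\bU^T\bep\bigr].
\end{equation}
Repeated differentiation of $\dot\bu=\bPh(\bu)$ shows that the derivatives of $\bu$ up to order $s+1$ are bounded by $C$. The same then holds for $\bxi$ and $\bet$. In the multilinear expansion of $\bep$, every term has at least one argument equal to $\bet$. So Leibniz's rule gives $\|\bep^{(j)}(t)\|\le C\sum_{i\le j}\|\bet^{(i)}(t)\|$ for $j\le s$. Applying Leibniz's rule also in \eqref{chain}, we obtain
\[
\|\bet^{(j+1)}(t)-\bq_j(\bxi(t))\|\le C\sum_{i\le j}\|\bet^{(i)}(t)\|,\qquad0\le j\le s .
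\]
We use this on both sides of \eqref{vecnoether} and conclude that
\begin{equation}\label{diffineq}
\|\bet^{(s+1)}(t)\|\le C\sum_{j\le s}\|\bet^{(j)}(t)\| .
\end{equation}

\medskip
\noindent\emph{Step 3: the derivative.}
Let $N_j=\max_{[0,T]}\|\bet^{(j)}\|$ and $0<\epsilon\le1$. Every $t$ lies in a subinterval of $[0,T]$ of length $\epsilon$. There the Taylor polynomial of $\bet$ at $t$ of degree $s$ is bounded by $N_0+\epsilon^{s+1}N_{s+1}$. Applying Markov's inequality $j$ times gives
\[
N_j\le C\bigl(\epsilon^{-j}N_0+\epsilon^{s+1-j}N_{s+1}\bigr),\qquad0\le j\le s .
\]
By \eqref{diffineq}, $N_{s+1}\le C\epsilon^{-s}N_0+C\epsilon N_{s+1}$. Choosing $\epsilon$ with $C\epsilon\le1/2$, we get $N_{s+1}\le CN_0$, and then $N_1\le CN_0$.

After undoing the scaling, Proposition \ref{pgen} gives our second main result.

\begin{proposition}\label{ppol}
For all $L$ and $p$ there is a constant $C(L,p)\ge1$ with the following property. Let Assumptions \ref{a1} and \ref{a3} hold, in any dimension $n$. Then the constant
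\[
\Omega=C(l+\nu,p)\,(M+1/T)
\]
is a sampling density for $\by$. If $\delta=\Omega\Delta\le1/2$, the first bound in \eqref{main} holds for $X=Y,Z$. The second holds on $[0,T]$ if, in addition, $4\sqrt\delta\,\sigma^X_{l+1}G(T)<R_0$.
\end{proposition}

\subsection{Remarks on the error bounds}

(a) For $\delta\le1/4$, \eqref{main} implies $\|\be^X(t)\|\le2\sigma^X_{l+1}e^{\Lambda t}$. For Method 1 this is \eqref{old} with the spacing term deleted. In particular, $\sigma^X_{l+1}=0$ then implies that the ROM is exact on all of $[0,T]$. Uniform snapshots are covered in the linear case too, since
\[
\delta\le C_\alpha(k^2/T+kM)\,\Delta .
\]
For a stiff system with moderate $\omega$, the times \eqref{times} meet the condition with far fewer points. They are graded geometrically through the initial layer, and they cluster like Chebyshev points near both ends.

\medskip
\noindent
(b) The singular value also bounds the error from below. In the setting of Proposition \ref{plin} or \ref{ppol}, take the times \eqref{times} with $m\ge2\Theta+1$, and assume that $6\sqrt\Theta\,G(T)d_l<R_0$. Then $\delta\le2\Theta/m$, and \eqref{lower} and \eqref{main} give
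\begin{equation}\label{two}
\frac{\sigma^Y_{l+1}}{\sqrt m}\le d_l\le\max_{0\le t\le T}\|\be^Y(t)\|\le6\sqrt\Theta\,G(T)\frac{\sigma^Y_{l+1}}{\sqrt m}\le6\sqrt\Theta\,G(T)\,d_l .
\end{equation}
Thus the computable number $\sigma^Y_{l+1}/\sqrt m$ estimates the error up to a factor independent of $m$. Moreover, no ROM \eqref{rom} of dimension $l$, including that of Method 2, is more accurate than Method 1 by more than this factor. The same holds for uniform snapshots with $\Theta$ replaced by $T\max\Omega$, because the constant $\max\Omega$ is also a sampling density.

\medskip
\noindent
(c) For a general right-hand side, Proposition \ref{pgen} applies with any curve $\tilde\by$ from either of the two classes. The additive term $3\rho$ then measures only the distance from $\by$ to that curve. For example, a polynomial $\tilde\by$ of degree $\nu$ solves a system satisfying Assumption \ref{a2} with $\bA=0$, $\chi(\lambda)=\lambda^\nu$ and $M=\omega=0$. So $O(l+\nu)$ snapshots suffice for a bound in which $\rho$ is the best uniform approximation error of $\by$ by polynomials of degree $\nu$. This special case is of the same type as the bounds in \cite{ht}.

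\medskip
\noindent
(d) We have not tried to make $C_\alpha$ small, and we give no explicit upper bound for $C(L,p)$. In particular, we do not claim that the spacings used in the experiments of \cite{koca} satisfy $\delta\le1/2$. Stiffness enters the number of snapshots in Proposition \ref{plin} only logarithmically, but it still enters the ROM error through $G$. For dissipative systems ($\mu\le0$) we have $G(t)\le1+\Lambda t$.

\section{Examples}

The following examples concern, in turn, the number of snapshots in Proposition \ref{plin}, the constant in Proposition \ref{ppol}, and the need for a structural assumption on $\bff$.

\subsection{Example A: a stiff diagonal system}

Let $l\ge3$ and $MT>l$. Consider any $m$ snapshot times with
\begin{equation}\label{few}
m\le2^{-27}\,l\log(MT/l).
\end{equation}
For $\lambda\in[1/T,M/l]$ and $0<\epsilon<1$ take $\bA=-\lambda\operatorname{diag}(0,1,\dots,l)$ and $\bx^0=(1,\dots,1,\epsilon)^T$. The solution of $\dot\bx=\bA\bx$ is
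\[
\by(t)=(1,z,\dots,z^{l-1},\epsilon z^l)^T,\qquad z=e^{-\lambda t}.
\]
Since $n=l+1$,
\[
\sigma^Y_{l+1}=\min_{\|\bw\|=1}\|\bY^T\bw\|,\qquad d_l=\min_{\|\bw\|=1}\ \max_{0\le t\le T}|\langle\bw,\by(t)\rangle| .
\]

We choose $\lambda$ so that few snapshots see the time scale $1/\lambda$. Put $z_i=e^{-\lambda t_i}$ and $\kappa=2^{-25}$. Frullani's integral gives $\int_0^\infty z_i(1-z_i)\,d\lambda/\lambda\le\log2$ for each $i$. Averaging over $[1/T,M/l]$ with respect to $d\lambda/\lambda$, we find a $\lambda$ for which
\[
\sum_iz_i(1-z_i)\le\frac m{\log(MT/l)}\le\frac{\kappa l}4 .
\]
The set $I=\{i:z_i(1-z_i)>\kappa\}$ therefore has at most $j=\lfloor l/3\rfloor$ elements. The polynomial
\[
Q(z)=z^{l-j-|I|}(z-1)^j\prod_{i\in I}(z-z_i)
\]
is monic of degree $l$. It vanishes at $z_i$ for $i\in I$, and $|Q(z_i)|\le(z_i(1-z_i))^j$ for the other $i$. As $j\ge l/5$,
\[
\Bigl(\sum_iQ(z_i)^2\Bigr)^{1/2}\le\kappa^j\sqrt l/2\le16^{-l}.
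\]
We have $\epsilon Q(z)=\langle\bw,\by(t)\rangle$ for a vector $\bw$ whose last entry is $1$. Hence $\sigma^Y_{l+1}\le\epsilon16^{-l}$.

Now let the unit vector $\bw=(w_0,\dots,w_l)^T$ attain $d_l$. Clearly $d_l\le\epsilon$, and $z$ covers $[1/2,1]$ because $\lambda T\ge1$. So $|\sum_{i<l}w_iz^i|\le2\epsilon$ on that interval, which forces $|w_l|\to1$ as $\epsilon\to0$. By Chebyshev's theorem, a monic polynomial of degree $l$ has maximum modulus at least $2\cdot8^{-l}$ on $[1/2,1]$. Thus $d_l\ge2\epsilon|w_l|8^{-l}>\epsilon8^{-l}$ for small $\epsilon$. Together with \eqref{lower}, this proves the following.

\begin{proposition}\label{plow}
Let $l\ge3$ and $MT>l$. For every set of snapshot times satisfying \eqref{few}, there are a diagonal matrix $\bA$ with spectrum in $[-M,0]$ and an initial value such that the solution of $\dot\bx=\bA\bx$ satisfies
\[
\max_{0\le t\le T}\|\be^Y(t)\|\ge N(\bP^Y)>2^l\sigma^Y_{l+1}.
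\]
\end{proposition}

Consider the least number of snapshot times, fixed in advance, that guarantees $N(\bP^Y)\le2\sigma^Y_{l+1}$ for all unforced symmetric systems with spectrum in $[-M,0]$. By Propositions \ref{plin} and \ref{plow}, for $l\ge3$ and $MT\ge2l$ this number lies between two absolute multiples of $l\log(MT/l)$.

\subsection{Example B: a quadratic system}

Let $l=2J$ with $J\ge1$, and let $T=2\pi$. In $\C^{J+1}\cong\R^{l+2}$ consider
\[
\dot\zeta_0=\mathrm i\zeta_0,\qquad\dot\zeta_{j+1}=\mathrm i\zeta_j^2\quad(0\le j<J).
\]
One solution is $\zeta_j=a_je^{\mathrm i2^jt}$, where $a_0=1$ and $a_{j+1}=2^{-j-1}a_j^2$. It satisfies Assumption \ref{a3} with $\nu=0$ and $p=R=M=2$.

Take uniform snapshots with $\Delta=4\pi2^{-J}$. The pair $(\zeta_{J-1},\zeta_J)$ has the same value at all snapshot times, and so does its derivative. Hence $\bZ$ has rank at most $2(J-1)+2=l$, and $\sigma^Y_{l+1}=\sigma^Z_{l+1}=0$. The $l+2$ real coordinates of the solution are linearly independent, so $d_l>0$. The condition $\Omega\Delta\le1/2$ must therefore fail, which gives
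\[
C(l,2)>2^{l/2}/55\qquad\text{for even }l .
\]
Already for quadratic systems, an admissible uniform spacing can be exponentially small in $l$, for both methods.

\subsection{Example C: a general smooth input}

Given any snapshot times, let $n=2$, $l=1$, and
\[
\by(t)=\Bigl(1,\ \epsilon\prod_{i=1}^m(t-t_i)^2\Bigr)^T,\qquad\bff(\bx,t)=\dot\by(t),\qquad\epsilon>0 .
\]
All solution snapshots equal $(1,0)^T$ and all derivative snapshots vanish, so $\sigma^Y_2=\sigma^Z_2=0$. Both ROMs return the constant $(1,0)^T$, and their error is positive between the snapshot times. For small $\epsilon$, the function $\bff$ and all its derivatives are as small as we like on $[0,T]$. Bounds on derivatives alone therefore cannot remove the additive term. The example satisfies Assumption \ref{a2} with $\nu=2m$, so it also shows that the density must depend on the order $\nu$ of the input.

\section{Discussion}

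The bounds \eqref{old} estimate the interpolation remainder by derivatives of the whole solution. Only the component of the solution outside the reduced space matters, however. For the linear and polynomial systems considered here, that component bounds its own derivative, with a constant governed by the reduced dimension. Once the snapshots resolve the resulting time scale, the component cannot be small at all of them and large in between. The additive spacing term then disappears, and \eqref{two} limits what derivative snapshots can gain at a fixed reduced dimension. The results say nothing about very sparse snapshots, such as $m\le l$, where derivative information may still be valuable.

Three questions remain open here. We do not know whether the term $\omega T$ in \eqref{Theta} can be reduced by irregular sampling. We have no upper bound for $C(L,p)$ to compare with Example B. Finally, our polynomial result requires a spacing of order $1/M$, and it would be useful to extend the logarithmic snapshot count to stiff nonlinear systems.

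\end{document}
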